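\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cP}{{\mathcal{P}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{The Least Stable Constraint of a Saddle Point Problem and the Worst-Case Spectrum of a Preconditioner for Stokes Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For saddle point problems with a vanishing $(2,2)$ block and a given, not necessarily Hermitian, leading block $A$, the infimum of Babu\v{s}ka's constant over all constraints with inf-sup constant at least $\beta$ is determined exactly. It is positive precisely if the numerical range of $A$ stays away from zero. It equals the best bound of Rusten--Winther type over all discs that contain $A$, and single scalar constraints suffice to approach it. For matrices with an exact Schur complement the singular values are enclosed in two intervals, which are sharp if they are disjoint and $A$ is normal. For a well-known block diagonal preconditioner for time-periodic Stokes control, applied exactly, this yields the closure of the set of all eigenvalues that occur on planar polygonal domains, holes being allowed. The weights that minimize the worst-case condition number are also found. The minimum is $\sqrt2+\sqrt6$.

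\smallskip
\noindent{\bf Keywords:} Saddle point problems, inf-sup constants, numerical range, Davis--Wielandt shell, block diagonal preconditioners, Stokes control

\smallskip
\noindent{\bf Mathematics Subject Classification (2020):} 65F08, 65N22, 47A12, 15A42, 49M41
\end{abstract}

\section{Introduction}

The objects of this paper are operators
\begin{equation}\label{M}
 \cM=\begin{bmatrix}A&B^*\\B&0\end{bmatrix}
 \quad\text{with}\quad A\in L(V,V),\quad B\in L(V,Q).
\end{equation}
Here $V$ and $Q$ are complex Hilbert spaces, identified with their duals, $\dim V\ge2$, and $V\times Q$ carries the norm $(\|u\|^2+\|p\|^2)^{1/2}$. For matrices, this identification amounts to symmetric preconditioning with a block diagonal matrix. Babu\v{s}ka's constant \cite{babuska} is $\gamma(\cM)=1/\|\cM^{-1}\|$, with $\gamma(\cM)=0$ if $\cM$ is not invertible. For a fixed $\beta>0$ we call a constraint $B$ \emph{admissible} if it satisfies the inf-sup condition
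\[
 \|B^*q\|\ge\beta\,\|q\|\quad\text{for all }q\in Q.
\]

Lower bounds for $\gamma(\cM)$ go back to Brezzi \cite{brezzi} and were refined in \cite{xu}. Krendl, Simoncini and Zulehner \cite{ksz} proved that $\gamma(\cM)$ is at least the smallest positive root of
\begin{equation}\label{ksz}
 \mu^3-(\|A\|^2+\beta^2)\,\mu+\alpha\beta^2=0,
\end{equation}
where $\alpha$ is the inf-sup constant of $A$ on $\ker B$. They also gave one pair $(A,B)$ for which equality holds. If $A$ is Hermitian with spectrum in $[\lambda_1,\lambda_2]\subset(0,\infty)$, the estimates of Rusten and Winther \cite{rusten} give
\begin{equation}\label{rw}
 \gamma(\cM)\ge\min\{\lambda_1,\,s_-(\lambda_2)\},
 \quad\text{where}\quad
 s_\pm(r)=\tfrac12\Big(\sqrt{r^2+4\beta^2}\pm r\Big).
\end{equation}
Further results for Hermitian $A$ can be found in \cite{gould,ksz,bacuta}.

That (\ref{ksz}) is sharp for one operator $A$ says nothing about the operator at hand. We therefore keep $A$ fixed and ask: \emph{which admissible constraint is the least stable one for $A$, and how stable is it?} In other words, we look for
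\[
 \Gamma(A,\beta)=\inf\{\gamma(\cM):\ Q\text{ a Hilbert space},\ B\text{ admissible}\}.
\]
This is the best stability estimate that can be proved with full knowledge of $A$ if only the inf-sup condition is known about $B$. We have not found it studied for non-Hermitian $A$.

We will show that $\Gamma(A,\beta)$ is obtained from (\ref{ksz}) one vector at a time. One replaces $\alpha$ and $\|A\|$ by $|\langle Au,u\rangle|$ and $\|Au\|$ and takes the infimum of the smallest nonnegative root over all unit vectors $u$. Equivalently, (\ref{rw}) extends from intervals to discs, and the best disc gives the exact value. That value is positive if and only if the numerical range of $A$ stays away from zero. For matrices with $BB^*=\beta^2I$ the other two roots of the cubic also have a meaning: they bound two groups of singular values of $\cM$, and thereby detect gaps.

The question is suggested by the time-periodic Stokes control problem in \cite{ksz}. The block diagonal preconditioner proposed there extends one from \cite{zulehner}. By (\ref{ksz}), it yields eigenvalues with moduli between $0.302$ and $1.619$, while the experiments on the unit square in \cite{ksz} show none below $0.565$. The simpler lower bound $1/\sqrt{12}$ from \cite{ksz} is also the one used in the analysis of the parallel-in-time method in \cite{heinzelreiter}. For exactly applied blocks we will prove that the best lower bound valid for all domains, meshes and model parameters is
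\[
 \sqrt{(4-\sqrt{10})/6}=0.3736\ldots,
\]
and that no eigenvalue has modulus between $1.185$ and $1.329$. The least stable constraint is not an algebraic artifact. It is approached by the Taylor--Hood divergence on long rectangular frames.

Sect.~\ref{general} answers the question in Hilbert spaces. The two groups of singular values are treated in Sect.~\ref{exact}. In Sect.~\ref{control} we determine the worst-case spectrum for Stokes control and optimize the weights of the preconditioner. The extremal domains are constructed in an appendix, which follows some concluding remarks.

\section{The general case}\label{general}

For $0\le z\le\rho$ we put
\[
 \pi_{z,\rho}(\mu)=\mu^3-(\rho^2+\beta^2)\,\mu+\beta^2z .
\]

\begin{lemma}\label{roots}
The roots of $\pi_{z,\rho}$ are $\mu_1,\mu_2,-\mu_3$, where $0\le\mu_1\le\mu_2\le\mu_3$ are the singular values of
\[
 E=\begin{bmatrix}z&-\eta&0\\ \eta&z&\beta\\0&\beta&0\end{bmatrix},
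 \qquad\eta=\sqrt{\rho^2-z^2}.
\]
Moreover, $\mu_1\le\min\{z,\beta/\sqrt2\}$, $\mu_2\ge\max\{\rho,\beta/\sqrt2\}$ and $\mu_3\ge\beta$. For $z=\rho$ the roots are $\rho$, $s_-(\rho)$ and $-s_+(\rho)$.
\end{lemma}

\begin{proof}
The matrix $\diag(1,-1,1)\,E\,\diag(1,1,-1)$, which is the extremal example of \cite{ksz}, is symmetric with characteristic polynomial $\pi=\pi_{z,\rho}$. So the roots are real. They have sum $0$ and product $-\beta^2z\le0$ and do not all vanish. Hence exactly one is negative, and it has the largest modulus. The inequalities follow from
\[
 \pi(z)\le0,\quad\pi(\rho)\le0,\quad\pi(-\beta)\ge0,\quad
 \pi\Big(\frac\beta{\sqrt2}\Big)\le-\frac\beta{\sqrt2}\Big(\rho-\frac\beta{\sqrt2}\Big)^2 .
\]
Finally, $\pi_{\rho,\rho}(\mu)=(\mu-\rho)(\mu^2+\rho\mu-\beta^2)$.
\end{proof}

For a unit vector $u\in V$ we write $\pi_u$ and $\mu_j(u)$ for these quantities with
\[
 z=|\langle Au,u\rangle|\quad\text{and}\quad\rho=\|Au\|.
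\]
The pairs $(\langle Au,u\rangle,\|Au\|^2)$ form the Davis--Wielandt shell of $A$, see \cite{davis}. Separation of such shells is a known source of robust stability criteria for feedback systems, see \cite{zhang} and the references there.

A \emph{scalar constraint} is one with $Q=\CC$ and $Bv=\beta\langle v,e\rangle$ for a unit vector $e$. It is admissible. We also note that
\[
 \begin{bmatrix}e^{i\theta}I&0\\0&I\end{bmatrix}\cM
 \begin{bmatrix}I&0\\0&e^{-i\theta}I\end{bmatrix}
 =\begin{bmatrix}e^{i\theta}A&B^*\\B&0\end{bmatrix}.
\]
So we may \emph{rotate} $A$, that is, multiply it by a number of modulus one. This changes neither $\gamma(\cM)$, nor the singular values of $\cM$, nor the numbers $\mu_j(u)$.

\begin{theorem}\label{main}
Let $\dim V\ge2$, $A\in L(V,V)$ and $\beta,\gamma>0$. The following statements are equivalent.
\begin{enumerate}
\item $\gamma(\cM)\ge\gamma$ for every admissible constraint.
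\item $\gamma(\cM)\ge\gamma$ for every scalar constraint.
\item $\mu_1(u)\ge\gamma$ for every unit vector $u\in V$.
\item There is a $c\in\CC$ with $|c|=\beta^2/(2\gamma)$ and $\|A-cI\|\le|c|-\gamma$.
\end{enumerate}
In particular,
\begin{equation}\label{formula}
 \Gamma(A,\beta)=\inf_{\|u\|=1}\mu_1(u).
\end{equation}
\end{theorem}

\begin{proof}
The implication $1\Rightarrow2$ is trivial.

$2\Rightarrow3$. Fix a unit vector $u$ and rotate $A$ so that $\langle Au,u\rangle=z\ge0$. Let $A_0$ be the leading $2$-by-$2$ block of $E$, and let $(\xi,p)\in\RR^2\times\RR$ be a right singular vector of $E$ for $\mu_1(u)$. Since $\mu_1(u)<\beta$, we have $\xi\ne0$ and may assume $\|\xi\|=1$. As $\xi$ is real,
\[
 \langle A_0\xi,\xi\rangle=z\quad\text{and}\quad\|A_0\xi\|=\rho .
\]
Thus the pairs $(\xi,A_0\xi)$ and $(u,Au)$ have the same Gram matrix. Hence there is a linear isometry $J:\CC^2\to V$ with $J\xi=u$ and $JA_0\xi=Au$. (If $\eta=0$, the assumption $\dim V\ge2$ is used to complete $J$.) For the scalar constraint with $e=J(0,1)^T$ we obtain
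\[
 \cM\begin{bmatrix}u\\p\end{bmatrix}
 =\begin{bmatrix}J&0\\0&1\end{bmatrix}E\begin{bmatrix}\xi\\p\end{bmatrix},
\]
and therefore $\gamma\le\gamma(\cM)\le\mu_1(u)$.

$3\Rightarrow4$. By Lemma~\ref{roots} we have $\gamma\le\beta/\sqrt2$, so $N=A^*A+(\beta^2-\gamma^2)I$ is positive and invertible. The inequalities $\pi_u(\gamma)\ge0$ say that all quotients
\[
 \frac{\beta^2\langle Au,u\rangle}{\gamma\,\langle Nu,u\rangle},\qquad0\ne u\in V,
\]
have modulus at least $1$. These quotients form the numerical range of $\beta^2\gamma^{-1}N^{-1/2}AN^{-1/2}$, which is convex by the Toeplitz--Hausdorff theorem. So they lie in a half-plane $\Re(e^{-i\theta}\zeta)\ge1$. With $c=e^{i\theta}\beta^2/(2\gamma)$ this reads $2\Re(\bar c\,\langle Au,u\rangle)\ge\langle Nu,u\rangle$, that is,
\[
 \|(A-cI)u\|^2\le(|c|^2-\beta^2+\gamma^2)\|u\|^2=(|c|-\gamma)^2\|u\|^2 .
\]
Since $|c|\ge\gamma$, statement 4 follows.

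$4\Rightarrow1$. After a rotation, $c>0$. Given $x=(u,p)$, we choose
\begin{equation}\label{test}
 y=(v,-p)\quad\text{with}\quad v=u+c^{-1}B^*p .
\end{equation}
Then
\begin{align*}
 \Re\langle Au,v\rangle
 &\ge c\,\Re\langle u,v\rangle-\frac{c-\gamma}2\big(\|u\|^2+\|v\|^2\big)\\
 &=\frac\gamma2\big(\|u\|^2+\|v\|^2\big)-\frac1{2c}\|B^*p\|^2 .
\end{align*}
Using $\|B^*p\|^2\ge\beta^2\|p\|^2=2c\gamma\|p\|^2$, we get
\[
 \Re\langle\cM x,y\rangle=\Re\langle Au,v\rangle+\frac1c\|B^*p\|^2
 \ge\frac\gamma2\big(\|x\|^2+\|y\|^2\big)\ge\gamma\,\|x\|\,\|y\| .
\]
As $y\ne0$ for $x\ne0$, this gives $\|\cM x\|\ge\gamma\|x\|$. The same argument applies to $\cM^*$, because $\|A^*-cI\|=\|A-cI\|$. Hence $\cM$ is invertible and $\gamma(\cM)\ge\gamma$.
\end{proof}

Test functions of the form (\ref{test}) are a standard tool, see, e.g., \cite{hong,barre}. By Theorem~\ref{main}, no other argument can do better as long as only the inf-sup condition is known about $B$.

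The theorem extends (\ref{rw}) to non-Hermitian operators. Suppose that, after a rotation,
\begin{equation}\label{disc}
 \Big\|A-\frac{\lambda_1+\lambda_2}2\,I\Big\|\le\frac{\lambda_2-\lambda_1}2
 \quad\text{with}\quad0<\lambda_1\le\lambda_2 .
\end{equation}
We then say that the disc with diameter $[\lambda_1,\lambda_2]$ contains $A$. For $\gamma=\min\{\lambda_1,s_-(\lambda_2)\}$ this disc lies in the disc with diameter $[\gamma,\beta^2/\gamma-\gamma]$, which is the one in statement 4. So \emph{the bound (\ref{rw}) holds for every $A$ satisfying (\ref{disc})}. Conversely, $s_-(\beta^2/\gamma-\gamma)=\gamma$. So, whenever $\Gamma(A,\beta)>0$, there is a disc for which the bound equals $\Gamma(A,\beta)$.

Formula (\ref{formula}) also gives a simple two-sided estimate. Let
\[
 \alpha_0=\inf_{\|u\|=1}|\langle Au,u\rangle|.
\]
If $\alpha_0=0$, then $\Gamma(A,\beta)=0$, since $\mu_1\le z$. Otherwise $A$ is invertible, and the corresponding quantity for $A^{-1}$ is $\alpha_0'=\inf_uz/\rho^2>0$. We have $1/\mu_1=(\rho^2+\beta^2-\mu_1^2)/(\beta^2z)$, and $3\mu_1^2\le\rho^2+\beta^2$ because $\pi_u'(\mu_1)\le0$. Therefore
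\[
 \frac23\max\Big\{\frac1{\alpha_0},\frac1{\alpha_0'\beta^2}\Big\}
 \le\frac1{\Gamma(A,\beta)}\le\frac1{\alpha_0}+\frac1{\alpha_0'\beta^2}.
\]
The bound for all admissible $B$ that follows from (\ref{ksz}) with $\alpha=\alpha_0$ can be smaller than $\Gamma(A,\beta)$ by an arbitrary factor. For $A=\diag(i\varepsilon,1)$ and $\beta^2=\varepsilon\to0$ it is of order $\varepsilon^2$, whereas $\Gamma(A,\beta)$ is of order $\varepsilon$.

\begin{remark}
Theorem~\ref{main} also holds in real Hilbert spaces, with real $c$. Rotations are then changes of sign. In the step $3\Rightarrow4$ one uses that $\langle Au,u\rangle$ has constant sign on the connected unit sphere.
\end{remark}

\section{The finite dimensional case with an exact Schur complement}\label{exact}

Now let $V=\CC^n$ and $Q=\CC^m$ with $n\ge2$ and $1\le m\le n$, and assume
\begin{equation}\label{schur}
 BB^*=\beta^2I .
\end{equation}
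This situation arises if the second block of a block diagonal preconditioner is a multiple of the Schur complement formed with its first block. For $A=I$ and $\beta=1$ there are then at most three distinct eigenvalues \cite{murphy}. We will see that, for general $A$, the three roots of the cubic take over their role.

Two lemmas are needed. The first is a form of the S-procedure for three Hermitian forms \cite{fradkov}; the proof is included for convenience.

\begin{lemma}\label{sproc}
Let $T,N\in\CC^{n\times n}$ with $N=N^*$ and $|\langle Tu,u\rangle|+\langle Nu,u\rangle\ge0$ for all $u$. Then there is a $c\in\CC$ with $|c|\le1$ and $\Re(c\langle Tu,u\rangle)+\langle Nu,u\rangle\ge0$ for all $u$.
\end{lemma}

\begin{proof}
Put $f(u)=(\langle Tu,u\rangle,\langle Nu,u\rangle)\in\CC\times\RR=\RR^3$. We first show that the cone $f(\CC^n)$ is convex. Let $f(u)+f(v)\ne0$, and choose linear coordinates in which this vector is $(1,0,0)$. The components of $\xi\mapsto f(\xi_1u+\xi_2v)$ are Hermitian forms on $\CC^2$ with traces $1,0,0$. By the Toeplitz--Hausdorff theorem the last two vanish at a common unit vector, and hence on an orthonormal basis. The first is positive at one of the basis vectors. So $f(u)+f(v)\in f(\CC^n)$.

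The cone $f(\CC^n)$ does not meet the open convex cone $\{(\zeta,t):|\zeta|+t<0\}$. Hence some nonzero functional $\Re(c\zeta)+st$ is nonnegative on the first cone and nonpositive on the second. The latter forces $s\ge|c|$, and we divide by $s$.
\end{proof}

\begin{lemma}\label{normal}
Let $A$ be normal, $\|u\|=1$ and $\sigma\in\{\mu_1(u),\mu_2(u),\mu_3(u)\}$. If $\sigma^2I-A^*A$ is positive or negative definite, then $\sigma$ is a singular value of $\cM$ for the scalar constraint with $e$ parallel to $|\sigma^2I-A^*A|^{1/2}u$.
\end{lemma}

\begin{proof}
Rotate $A$ so that $\zeta=\langle Au,u\rangle$ equals $z$ if $\sigma\in\{\mu_1(u),\mu_2(u)\}$, and $-z$ otherwise. Then $\sigma(\sigma^2-\rho^2)=\beta^2(\sigma-\zeta)$. The matrix $R=(\sigma^2I-A^*A)^{-1}$ commutes with $A$ and $A^*$, and the choice of $e$ gives
\[
 \beta^2\langle R(\sigma I-A)e,e\rangle=\beta^2\langle R(\sigma I-A^*)e,e\rangle
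 =\frac{\beta^2(\sigma-\zeta)}{\sigma^2-\rho^2}=\sigma .
\]
For $x=(\beta R(\sigma I-A^*)e,\,-1)$ and $y=(-\beta R(\sigma I-A)e,\,1)$ it follows that $\cM x=\sigma y$ and $\cM^*y=\sigma x$.
\end{proof}

\begin{theorem}\label{two}
Let $A\in\CC^{n\times n}$ and
\[
 \gamma_1=\min_{\|u\|=1}\mu_1(u),\quad\gamma_2=\max_{\|u\|=1}\mu_2(u),\quad
 \gamma_3=\min_{\|u\|=1}\mu_3(u),\quad\gamma_4=s_+(\|A\|).
\]
\begin{enumerate}
\item If (\ref{schur}) holds, the $n$ smallest singular values of $\cM$ lie in $[\gamma_1,\gamma_2]$, and the $m$ largest lie in $[\gamma_3,\gamma_4]$.
\item If $A$ is normal and $\gamma_2<\gamma_3$, each $\gamma_j$ is a singular value of $\cM$ for some scalar constraint.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound $\gamma_1$ is Theorem~\ref{main}. The bound $\gamma_4$ is the classical one, obtained by replacing each block of $\cM$ by its norm.

For the inner bounds let $V_0=\ker B$ and $V_1=V_0^\perp$, and identify $Q$ with $V_1$ by the isometry $B^*/\beta$. We write $u_j$ and $w_j$ for the components of $u$ and $w=Au$ in $V_j$. Let $\sigma>\beta/\sqrt2$, $\sigma\ne\beta$, and put $\ell=\sigma-\beta^2/\sigma$, so that $0<|\ell|<\sigma$. Completing the square in $p$, we find for $x=(u,p)$
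\begin{equation}\label{square}
 \frac{\|\cM x\|^2-\sigma^2\|x\|^2}{\sigma}=F(u)-\ell\,\Big\|p-\frac{\beta w_1}{\sigma\ell}\Big\|^2,
 \quad F(u)=\sum_{j=0}^1\Big(\frac{\|w_j\|^2}{d_j}-d_j\|u_j\|^2\Big),
\end{equation}
where $d_0=\sigma$ and $d_1=\ell$. We compare $F$ with the forms
\[
 G_c(u)=(\sigma-\ell)\Re(c\langle w,u\rangle)+\sigma\ell\,\|u\|^2-\|w\|^2,\qquad|c|\le1,
\]
which do not depend on $B$. For real $\lambda$, the form $F+\lambda G_c$ is the sum over $j=0,1$ of
\[
 (d_j^{-1}-\lambda)\|w_j\|^2+\lambda(\sigma-\ell)\Re(c\langle w_j,u_j\rangle)+(\lambda\sigma\ell-d_j)\|u_j\|^2 .
\]
The Hermitian $2$-by-$2$ coefficient matrices of these two expressions have the same determinant,
\[
 \Delta(\lambda)=-(1-\lambda\sigma)(1-\lambda\ell)-\tfrac14\lambda^2(\sigma-\ell)^2|c|^2 .
\]
We have
\[
 \Delta\Big(\frac1\sigma\Big)\le0\quad\text{and}\quad
 \Delta\Big(\frac2{\sigma+\ell}\Big)=\Big(\frac{\sigma-\ell}{\sigma+\ell}\Big)^2(1-|c|^2)\ge0 .
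\]
So $\Delta(\lambda)=0$ for some $\lambda\in[1/\sigma,2/(\sigma+\ell)]$, and both matrices are then semidefinite of rank at most one. Since $\lambda\ell<1$, the first has the negative diagonal entry $\sigma(\lambda\ell-1)$. The second has the diagonal entry $(1-\lambda\ell)/\ell$, whose sign is that of $\ell$. Hence there are linear maps $L_j:V\to V_j$ such that (\ref{square}) becomes
\begin{equation}\label{sos}
 \frac{\|\cM x\|^2-\sigma^2\|x\|^2}{\sigma}
 =-\lambda G_c(u)-\|L_0u\|^2+\sign(\ell)\,\|L_1u\|^2-\ell\,\Big\|p-\frac{\beta w_1}{\sigma\ell}\Big\|^2 .
\end{equation}
The link with the cubic is the identity
\[
 \pi_u(\pm\sigma)=\sigma\big[(\sigma-\ell)z\pm(\sigma\ell-\rho^2)\big].
\]

If $\sigma>\gamma_2$, then $\pi_u(\sigma)\ge0$ for all unit vectors $u$, and Lemma~\ref{sproc} provides a $c$ with $G_c\ge0$. Only one of the last two terms in (\ref{sos}) can be positive, and it vanishes on a subspace of codimension at most $m$. So $\|\cM x\|\le\sigma\|x\|$ on a subspace of dimension $n$. We apply the min-max principle and let $\sigma$ decrease to $\gamma_2$, which is possible since $\gamma_2\ge\beta/\sqrt2$.

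If $\gamma_3>\beta$, we take $\sigma=\gamma_3$. Then $\ell>0$ and $\pi_u(-\sigma)\ge0$ for all unit vectors $u$, and Lemma~\ref{sproc} provides a $c$ with $G_c\le0$. The conditions $L_0u=0$ and $p=\beta w_1/(\sigma\ell)$ define a subspace of dimension at least $m$, on which $\|\cM x\|\ge\gamma_3\|x\|$ by (\ref{sos}). If $\gamma_3=\beta$, the subspace $\{0\}\times Q$ has this property. This proves the first part.

For the second part, the proof of Theorem~\ref{main} shows that $\gamma_1$ is attained. Let $v$ be a unit eigenvector of $A$ for an eigenvalue of modulus $\|A\|$. The choice $e=v$ gives the singular value $\gamma_4$, and any $e\perp v$ gives $\|A\|$. Since $\|A\|\le\gamma_2<\gamma_3$, Lemma~\ref{normal} covers the remaining cases.
\end{proof}

\section{Application to time-periodic Stokes control}\label{control}

\subsection{The worst-case spectrum}

We consider velocity tracking for the Stokes equations with no-slip boundary conditions, a distributed control, a cost parameter $\nu>0$ and a time-harmonic target of frequency $\omega\ge0$. As derived in \cite[Sect.~5.2]{ksz}, the discrete optimality system has, after elimination of the control and scaling, the matrix
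\[
 \cK=\begin{bmatrix}
 M&\sqrt\nu(K-i\omega M)&0&-\sqrt\nu D^T\\
 \sqrt\nu(K+i\omega M)&-M&-\sqrt\nu D^T&0\\
 0&-\sqrt\nu D&0&0\\
 -\sqrt\nu D&0&0&0
 \end{bmatrix}.
\]
The mass and stiffness matrices $M,K\in\RR^{n\times n}$, $n\ge2$, are symmetric and positive definite. The discrete divergence $D\in\RR^{m\times n}$ has full row rank; pressures are taken modulo constants. With $\tau=\sqrt{1+\nu\omega^2}$ and weights $a,b,\beta>0$ we study the preconditioners
\begin{equation}\label{prec}
 \cP=\diag(P,P,S,S),\qquad
 P=\frac\tau b\,M+\frac{\sqrt\nu}a\,K,\qquad
 S=\frac\nu{\beta^2}\,DP^{-1}D^T .
\end{equation}
The preconditioner of \cite{ksz} has $P=M+\sqrt\nu(K+\omega M)$ and corresponds to
\begin{equation}\label{std}
 a=\beta=1,\qquad b=\frac{\tau}{1+\sqrt\nu\,\omega}\in\big[1/\sqrt2,\,1\big].
\end{equation}

The leading $2$-by-$2$ block of $\cK$ is indefinite, so Theorem~\ref{main} gives nothing if applied to it directly. However, the symmetry of the spectrum around zero, observed in \cite{ksz}, points to a non-Hermitian problem of half the size.

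\begin{lemma}\label{half}
The eigenvalues of $\cP^{-1}\cK$ are the numbers $\pm\sigma$, where $\sigma$ runs through the singular values of the matrix (\ref{M}) with
\[
 A=a(I-W)+ibW,\quad W=\frac\tau b\,P^{-1/2}MP^{-1/2},\quad B=-\sqrt\nu\,S^{-1/2}DP^{-1/2}.
\]
Here $0\le W\le I$ and $BB^*=\beta^2I$.
\end{lemma}

\begin{proof}
Exchanging the second and third block rows and columns turns $\cP^{-1/2}\cK\cP^{-1/2}$ into
\[
 \begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\Re\cM
 +\frac1\tau\begin{bmatrix}1&-i\sqrt\nu\,\omega\\ i\sqrt\nu\,\omega&-1\end{bmatrix}\otimes\Im\cM ,
\]
where $\Re\cM$ and $\Im\cM$ are real and symmetric. The two left factors, the second including $1/\tau$, are anticommuting Hermitian involutions. Hence they are simultaneously unitarily similar to $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&-i\\i&0\end{smallmatrix}\right]$. This similarity transforms the matrix into $\left[\begin{smallmatrix}0&\cM^*\\\cM&0\end{smallmatrix}\right]$. The last two claims follow from (\ref{prec}).
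\end{proof}

For $t\in[0,1]$ let $\pi_t$ and $\mu_j(t)$ denote the quantities of Lemma~\ref{roots} for
\[
 z(t)=|a(1-t)+ibt|\quad\text{and}\quad\rho(t)^2=a^2(1-t)+b^2t .
\]
They belong to the matrix $\diag(a,ib)$ and the vector $(\sqrt{1-t},\sqrt t)$. The range of $z(t)$ is $[z_0,\max\{a,b\}]$ with $z_0=ab/\sqrt{a^2+b^2}$. With $\delta=\beta^2-\mu^2$ and $\xi=(a(1-t),bt)$ we have
\[
 \pi_t(\mu)=\beta^2\|\xi\|-\mu\big[(a+\delta/a)\,\xi_1+(b+\delta/b)\,\xi_2\big].
\]
The directions of $\xi$ fill the closed first quadrant. So, for $\mu>0$, we have $\pi_t(\mu)\le0$ for some $t$ if and only if $\Phi(\mu)\ge\beta^4$, where
\[
 \Phi(\mu)=\mu^2\big[(a+\delta/a)_+^2+(b+\delta/b)_+^2\big],\qquad r_+=\max\{r,0\}.
\]
All intervals $[\mu_1(t),\mu_2(t)]$ contain $\beta/\sqrt2$. Therefore
\begin{equation}\label{union}
 \{\mu>0:\Phi(\mu)\ge\beta^4\}=\bigcup_{0\le t\le1}[\mu_1(t),\mu_2(t)]=[\Gamma_1,\Gamma_2],
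\end{equation}
where $\Gamma_1$ and $\Gamma_2$ are the smallest and the largest positive solution of $\Phi(\mu)=\beta^4$. We further put
\[
 \Gamma_3=s_+(z_0)\quad\text{and}\quad\Gamma_4=s_+(\max\{a,b\}).
\]

For fixed $\nu,\omega,a,b,\beta$, let $\Sigma$ be the closure of the set of all positive eigenvalues of $\cP^{-1}\cK$ that occur for Taylor--Hood elements on triangulations of bounded polygonal Lipschitz domains in $\RR^2$. The domains may have any size and may have holes. The next lemma is proved in the appendix.

\begin{lemma}\label{domains}
The set $\Sigma$ contains
\begin{enumerate}
\item[(i)] the numbers $r$, $s_-(r)$ and $s_+(r)$ for all $r\in[z_0,\max\{a,b\}]$,
\item[(ii)] the singular values of (\ref{M}) for $A=\diag(a,ib)$ and every scalar constraint with $e_1,e_2\ge0$.
\end{enumerate}
A number from (i) and a number from (ii) can be approximated on the same mesh.
\end{lemma}

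\begin{theorem}\label{stokes}
Let $\nu,a,b,\beta>0$ and $\omega\ge0$.
\begin{enumerate}
\item For all $M$, $K$, $D$ as above, the $n$ smallest positive eigenvalues of $\cP^{-1}\cK$ lie in $[\Gamma_1,\Gamma_2]$, and the remaining $m$ lie in $[\Gamma_3,\Gamma_4]$.
\item We have $\min\Sigma=\Gamma_1$ and $\max\Sigma=\Gamma_4$. The supremum of the spectral condition number of $\cP^{-1}\cK$ over the domains and meshes that define $\Sigma$ is $\Gamma_4/\Gamma_1$.
\item For the weights (\ref{std}) we have $\Sigma=[\Gamma_1,\Gamma_2]\cup[\Gamma_3,\Gamma_4]$ with
\[
 \Gamma_1\ge\sqrt{\frac{4-\sqrt{10}}6},\qquad\Gamma_2<1.185,\qquad
 \Gamma_3\ge\frac{1+\sqrt{13}}{\sqrt{12}},\qquad\Gamma_4=\frac{1+\sqrt5}2 .
\]
The bounds for $\Gamma_1$ and $\Gamma_3$ are equalities if $\sqrt\nu\,\omega=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be as in Lemma~\ref{half}, $\|u\|=1$ and $t=\langle Wu,u\rangle$. Then $|\langle Au,u\rangle|=z(t)$ and
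\[
 \|Au\|^2=a^2\|(I-W)u\|^2+b^2\|Wu\|^2\le\rho(t)^2 .
\]
Hence $\pi_u\ge\pi_t$ on $[0,\infty)$, so that $[\mu_1(u),\mu_2(u)]\subset[\Gamma_1,\Gamma_2]$ by (\ref{union}). From $\|Au\|\ge z(t)\ge z_0$ we get $\pi_u(-\mu)\ge\pi_{z_0,z_0}(-\mu)$ for $\mu\ge0$, and thus $\mu_3(u)\ge\Gamma_3$. Finally, $\|A\|\le\max\{a,b\}$. The first part now follows from Theorem~\ref{two}.

By Lemma~\ref{normal} and Lemma~\ref{domains}(ii),
\begin{equation}\label{attained}
 \mu_j(t)\in\Sigma\quad\text{whenever}\quad\mu_j(t)\notin[\min\{a,b\},\max\{a,b\}].
\end{equation}
This applies to $\Gamma_1=\min_t\mu_1(t)\le z_0<\min\{a,b\}$. The number $\Gamma_4$ is covered by Lemma~\ref{domains}(i). This proves the second part.

Now assume (\ref{std}). Then $\mu_1(0)=s_-(1)<b$ and $\mu_2(0)=1$. By (\ref{attained}) and continuity in $t$, the set $\Sigma$ contains $[\Gamma_1,s_-(1)]$ and $(1,\Gamma_2]$. By Lemma~\ref{domains}(i) it also contains $[s_-(1),s_-(z_0)]$, $[z_0,1]$ and $[\Gamma_3,\Gamma_4]$. Since $z_0\le1/\sqrt2\le s_-(z_0)$, these intervals cover $[\Gamma_1,\Gamma_2]\cup[\Gamma_3,\Gamma_4]$.

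It remains to evaluate the endpoints. The claims on $\Gamma_3$ follow from $z_0\ge1/\sqrt3$, with equality for $b=1/\sqrt2$, that is, for $\sqrt\nu\,\omega=1$. With $g=\mu^2$ we have
\[
 \Phi=g\,\big[(2-g)_+^2+\big(b+(1-g)/b\big)_+^2\big].
\]
For $b=1/\sqrt2$ and $g\le3/2$ this gives $2(\Phi-1)=(g-2)(6g^2-8g+1)$, so that $\Gamma_{1,2}^2=(4\mp\sqrt{10})/6$. For $g\le1/4$ the function $b+(1-g)/b$ is convex in $b$, and it is larger at $b=1/\sqrt2$ than at $b=1$. So $\Gamma_1$ is smallest for $b=1/\sqrt2$. For $g\ge1$ the same function increases with $b$. So $\Gamma_2$ is largest for $b=1$, where $\Gamma_2^2=1.4030\ldots$ is the root of $2g(2-g)^2=1$ in $(1,2)$.
\end{proof}

\begin{remark}
The matrices $Z_j$ and the preconditioners $\widehat P_j$ in \cite[Sect.~3.2]{heinzelreiter} have the form $\cK$ and $\cP$ with $\nu=a=b=\beta=1$ and $\omega=0$. The role of $K$ is played by a positive definite combination of the mass and stiffness matrices. The first part of Theorem~\ref{stokes} therefore improves the lower bound $1/\sqrt{12}\approx0.289$ used there to $0.381$.
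\end{remark}

\subsection{The best weights}

Since the worst-case condition number is known exactly, we can minimize it rather than a bound for it.

\begin{theorem}\label{best}
For all $\nu>0$, $\omega\ge0$ and all preconditioners of the form (\ref{prec}),
\[
 \frac{\Gamma_4}{\Gamma_1}\ge\frac1{\sin(\pi/12)}=\sqrt2+\sqrt6 .
\]
Equality holds if and only if, up to a common factor of all blocks of $\cP$,
\begin{equation}\label{opt}
 P=\sqrt{1+\nu\omega^2}\,M+\sqrt\nu\,K\quad\text{and}\quad S=\frac\nu2\,DP^{-1}D^T .
\end{equation}
\end{theorem}

\begin{proof}
Multiplying $\cP$ by a constant divides $a$, $b$ and $\beta$ by this constant. So we may assume $\max\{a,b\}=1$. Write $\Gamma_4=1+y$, so that $y>0$ and $\beta^2=y(1+y)$. Put $k=\sin(\pi/12)$ and $\mu=k\,\Gamma_4$. We show that $\Gamma_1<\mu$ unless $a=b=y=1$.

If $\mu>\beta/\sqrt2$, this follows from Lemma~\ref{roots}. Otherwise $\delta=\beta^2-\mu^2>0$ and
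\[
 \frac{\Phi(\mu)}{\beta^4}=\psi(a)^2+\psi(b)^2\quad\text{with}\quad
 \psi(r)=\frac\mu{\beta^2}\Big(r+\frac\delta r\Big).
\]
By the triple-angle formula,
\[
 \psi(1)=k\big[1-2k^2+(1-k^2)(y+1/y)\big]\ge3k-4k^3=1/\sqrt2,
\]
with equality only for $y=1$. Let $r=\min\{a,b\}$. If $\delta\ge1$, then $\psi(r)\ge\psi(1)$, with equality only for $r=1$. If $\delta<1$, then $y<3/4$, because $\delta=(1+y)((1-k^2)y-k^2)>1.1$ for $y\ge3/4$. Writing $\mu/\beta=\sin\varphi$ with $0<\varphi\le\pi/4$, we then get
\[
 \sin^2\varphi=k^2(1+1/y)>\tfrac73k^2>0.15>\sin^2(\pi/8),
\]
and hence $\psi(r)\ge2\mu\sqrt\delta/\beta^2=\sin2\varphi>1/\sqrt2$.

Thus $\Phi(\mu)>\beta^4$, and so $\Gamma_1<\mu$ by (\ref{union}), except for $a=b=1$ and $\beta^2=2$. This is the case (\ref{opt}). Here $\Gamma_4=2$, and $\Gamma_1$, $\Gamma_2$ are the positive roots $2k$ and $\sqrt2$ of $\mu^3-3\mu+\sqrt2$.
\end{proof}

\subsection{The constants in numbers}

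Table~\ref{tab} lists the resulting enclosures of the positive eigenvalues, rounded to three decimals, and the ratio $\kappa$ of their outer endpoints. The last column gives the number $2l$ of MINRES steps after which the standard bound $2q^l/(1+q^{2l})$ with $q=(\kappa-1)/(\kappa+1)$, see \cite{greenbaum}, guarantees a residual reduction by $10^{-8}$. All entries are evaluations of formulas. In the first row we use the root $0.3025\ldots$ of $\mu^3-2\mu+1/\sqrt3$, which is printed as $0.306$ in the preprint version of \cite{ksz}.

\begin{table}[ht]
\caption{Enclosures of the positive eigenvalues of $\cP^{-1}\cK$}\label{tab}
\medskip\centering
\begin{tabular}{lccc}
\hline\noalign{\smallskip}
weights&enclosure&$\kappa$&steps\\
\noalign{\smallskip}\hline\noalign{\smallskip}
(\ref{std}), estimate from \cite{ksz}&$[0.303,1.618]$&5.35&102\\
(\ref{std}), $\sqrt\nu\,\omega=1$&$[0.374,1.093]\cup[1.330,1.618]$&4.33&82\\
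(\ref{std}), $\omega=0$&$[0.381,1.184]\cup[1.414,1.618]$&4.24&80\\
(\ref{opt}), all $\nu$ and $\omega$&$[0.518,1.414]\cup[1.811,2.000]$&3.86&74\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

For the unit square, the distance between theory and experiment was attributed in \cite{ksz} mainly to the estimate $\alpha\ge1/\sqrt3$. Over all domains that estimate is sharp, as the divergence-free wave packets in the appendix show for $\sqrt\nu\,\omega=1$. In the worst case the loss comes instead from inserting into the cubic two extreme values that belong to different vectors.

\section{Concluding Remarks}

The cubic of \cite{ksz}, evaluated on the Davis--Wielandt shell, gives the exact worst-case stability constant of every individual operator $A$. If the numerical range of $A$ comes arbitrarily close to zero, this constant vanishes. Information on $\ker B$, as used in (\ref{ksz}), is then indispensable.

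Two restrictions of Sect.~\ref{control} should be kept in mind. The blocks $P$ and $S$ are applied exactly, while in practice they are replaced by spectrally equivalent matrices, whose equivalence constants then enter the bounds. Also, our domains that approach $\Gamma_1$ are elongated and have a hole. We do not know the best lower bound on convex domains, which the experiments in \cite{ksz} suggest may be considerably larger.

\section*{Appendix}

Here we prove Lemma~\ref{domains}. Put $\theta_1=\tau/b$ and $\theta_2=\sqrt\nu/a$. For a domain $\Omega$ we equip $V=H_0^1(\Omega)^2$ with the inner product
\[
 \langle u,v\rangle=\theta_1\int_\Omega u\cdot\bar v+\theta_2\int_\Omega\nabla u:\nabla\bar v ,
\]
which is represented by $P$ on a finite element space. Define $W$ by $\langle Wu,v\rangle=\theta_1\int_\Omega u\cdot\bar v$, so that $0\le W\le I$. Let $Z\subset V$ be the subspace of divergence-free fields, and let $\Pi$ be the orthogonal projection onto $Z^\perp$. We call a pair $(W_0,\Pi_0)$ of Hermitian $k$-by-$k$ matrices \emph{reachable} if, for every $\varepsilon>0$, there are a bounded polygonal Lipschitz domain and an isometry $J:\CC^k\to V$ with
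\begin{equation}\label{reach}
 \|WJ-JW_0\|+\|\Pi J-J\Pi_0\|<\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 1: Passage to finite elements.} Let
\[
 T(W,\Pi)=\begin{bmatrix}a(I-W)+ibW&\beta\Pi\\\beta\Pi&0\end{bmatrix}.
\]
We claim that $\Sigma$ contains the positive singular values of $T(W_0,\Pi_0)$ for every reachable pair.

Fix $\Omega$ and $J$ with (\ref{reach}), and refine a triangulation of $\Omega$ uniformly. Let $V_h$ be the Taylor--Hood velocity space and $Z_h$ its discretely divergence-free subspace. Denote by $R_h$ and $R_h^0$ the orthogonal projections of $V$ onto $V_h$ and $Z_h$. Then $R_h\to I$ strongly. The Taylor--Hood pair satisfies the discrete inf-sup condition uniformly for small $h$, and hence $\operatorname{dist}(v,Z_h)\le C_\Omega\operatorname{dist}(v,V_h)\to0$ for $v\in Z$, see \cite{boffi}. Weak limits of elements of $Z_h$ lie in $Z$, since the pressure spaces become dense. These two facts show that $R_h^0f$ converges weakly to $(I-\Pi)f$ for every $f\in V$. The convergence is strong because $\|R_h^0f\|^2=\langle R_h^0f,f\rangle$.

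On $V_h$ put $W_h=R_hW$ and $\Pi_h=I-R_h^0$. By Lemma~\ref{half}, the positive eigenvalues of $\cP^{-1}\cK$ are the positive singular values of $T(W_h,\Pi_h)$. For small $h$, (\ref{reach}) holds with $W_h$, $\Pi_h$ and $J_h=R_hJ$, and $\|J_h\xi\|\ge\|\xi\|/2$ for all $\xi$. Apply $J_h$ blockwise to an eigenvector of $\left[\begin{smallmatrix}0&T^*\\T&0\end{smallmatrix}\right]$ for $T=T(W_0,\Pi_0)$. The result is an approximate eigenvector of the corresponding Hermitian operator for $T(W_h,\Pi_h)$, with relative residual at most $C\varepsilon$. Here $C$ depends only on $a,b,\beta$. This proves the claim.

By continuity, and since $\Sigma$ is closed, it now suffices to show that the following pairs are reachable: $(t,0)$ and $(t,1)$ with $0<t<1$ for (i), and $(\diag(0,1),ee^T)$ with $e_1,e_2>0$ for (ii).

\medskip\noindent\emph{Step 2: Wave packets.} Given $t\in(0,1)$, choose $\zeta>0$ with $(1-t)\theta_1=t\theta_2\zeta^2$. Let $0\ne\chi\in C_c^\infty(\RR^2)$ and $f(x)=\chi(x/L)\,e^{i\zeta x_1}$. On any domain containing the support of $f$ we have $\curl f\in Z$. We also have $\nabla f\in Z^\perp$, because
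\[
 \langle\nabla f,v\rangle=\int_\Omega\nabla(\theta_1f-\theta_2\Delta f)\cdot\bar v=0\quad\text{for all }v\in Z.
\]
For $u=\curl f$ and for $u=\nabla f$,
\[
 \langle Wu-tu,v\rangle=t\theta_2\int_\Omega(\Delta u+\zeta^2u)\cdot\bar v
 \quad\text{and}\quad\|\Delta u+\zeta^2u\|_{L^2}=O(1/L)\,\|u\|_{L^2}.
\]
Hence $\|Wu-tu\|=O(1/L)\|u\|$, uniformly in the domain. So $(t,0)$ and $(t,1)$ are reachable.

\medskip\noindent\emph{Step 3: Frames.} We join narrow channels, where viscosity dominates, and wide channels, where inertia dominates, to a closed loop.

For $w>0$ let $\phi_w$ minimize $\int_0^w(\theta_1\phi^2+\theta_2(\phi')^2)$ among the real $\phi\in H_0^1(0,w)$ with $\int_0^w\phi=1$, and let $E_w$ be the minimum. Then $\phi_w$ is smooth on $[0,w]$ and
\begin{equation}\label{euler}
 \int_0^w(\theta_1\phi_w\,g+\theta_2\phi_w'\,g')=E_w\int_0^wg\quad\text{for all }g\in H_0^1(0,w).
\end{equation}
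Put $t_w=\theta_1E_w^{-1}\int_0^w\phi_w^2\in(0,1)$. By Friedrichs' inequality, $t_w\to0$ as $w\to0$. As $w\to\infty$, a trapezoidal trial function gives $E_w\le\theta_1/w+O(w^{-2})$, while $\int_0^w\phi_w^2\ge1/w$. Hence $t_w\to1$.

Fix widths $w_1,w_2$. For large $L$ put $L_1=Le_2^2/E_{w_1}$, $L_2=Le_1^2/E_{w_2}$ and
\[
 \Omega=\big((-w_1,L_2+w_1)\times(-w_2,L_1+w_2)\big)\setminus\big([0,L_2]\times[0,L_1]\big).
\]
This frame consists of two channels of width $w_j$ and length $L_j$ for each $j\in\{1,2\}$, and of four corner rectangles of fixed size. Below, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$.

Let $\Psi_1=1$ on $[0,L_2]$, let $\Psi_1(-y)=\Psi_1(L_2+y)=\int_y^{w_1}\phi_{w_1}$ for $0\le y\le w_1$, and let $\Psi_1=0$ elsewhere. Define $\Psi_2$ in the same way with $L_1$ and $w_2$. The field $u_*=\curl(\Psi_1(x_1)\Psi_2(x_2))$ is Lipschitz continuous and vanishes outside $\Omega$, so $u_*\in Z$. In the channels of width $w_j$ it is a parallel flow with profile $\phi_{w_j}$.

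Let $u_j=\chi u_*$ in the two channels of width $w_j$, and $u_j=0$ elsewhere. Here $\chi$ depends only on the axial coordinate. It vanishes at both ends of a channel, equals $1$ at distance at least $1$ from them, and is linear in between. With $N_j=2E_{w_j}(L_j-1)$ we have $u_1\perp u_2$ and
\begin{equation}\label{energy}
 \|u_j\|^2=N_j+O(1),\quad\langle Wu_j,u_j\rangle=t_{w_j}N_j+O(1),\quad\|u_*-u_1-u_2\|=O(1).
\end{equation}

Every $v\in Z$, extended by zero, has a stream function that is constant on the hole and constant outside the frame. So the flux $\mathcal F(v)$ of $v$ in the direction of $u_*$ is the same through all cross-sections of all channels. We apply (\ref{euler}) to the axial component of $v$ on each cross-section. The only remaining term in $\langle v,u_j\rangle$ contains $\chi'$, which is supported in a set of bounded area. This gives
\begin{equation}\label{flux}
 \langle v,u_j\rangle=N_j\,\mathcal F(v)+O(1)\,\|v\|\quad\text{for all }v\in Z .
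\end{equation}
From (\ref{energy}) and (\ref{flux}) we obtain
\[
 \|\Pi(u_1+u_2)\|=O(1)\quad\text{and}\quad
 \Big\|(I-\Pi)\Big(\frac{u_1}{N_1}-\frac{u_2}{N_2}\Big)\Big\|=O(1/L),
\]
whereas the norms of $u_1+u_2$ and $u_1/N_1-u_2/N_2$ are of exact order $L^{1/2}$ and $L^{-1/2}$.

Define the isometry $J\xi=\xi_1u_1/\|u_1\|-\xi_2u_2/\|u_2\|$. Since $N_1=2Le_2^2+O(1)$ and $N_2=2Le_1^2+O(1)$, the two vectors just considered are, after normalization, $J(e_2,-e_1)^T+o(1)$ and $Je+o(1)$. Hence $\|\Pi J-Jee^T\|\to0$. Moreover, $W^2\le W$, $(I-W)^2\le I-W$ and (\ref{energy}) give
\[
 \frac{\|Wu_1\|^2}{\|u_1\|^2}\le t_{w_1}+o(1)\quad\text{and}\quad
 \frac{\|(I-W)u_2\|^2}{\|u_2\|^2}\le1-t_{w_2}+o(1).
\]
Choosing first $w_1$ small and $w_2$ large, and then $L$ large, we see that $(\diag(0,1),ee^T)$ is reachable.

Finally, for large $w_2$ and $L$ a wide channel contains a translate of the support of any given wave packet from Step 2. Both constructions can then be carried out on the same domain, and by Step 1 on the same mesh. This proves Lemma~\ref{domains}.

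\begin{thebibliography}{99}
\bibitem{babuska} Babu\v{s}ka, I.: Error-bounds for finite element method. Numer. Math. \textbf{16}, 322--333 (1971)
\bibitem{bacuta} Bacuta, C.: A note on stability and optimal approximation estimates for symmetric saddle point systems. arXiv:1411.0634 (2014)
\bibitem{barre} Barr\'e, M., Ciarlet Jr., P.: The T-coercivity approach for mixed problems. C. R. Math. \textbf{362} (2024)
\bibitem{boffi} Boffi, D., Brezzi, F., Fortin, M.: Mixed Finite Element Methods and Applications. Springer, Heidelberg (2013)
\bibitem{brezzi} Brezzi, F.: On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. RAIRO Anal. Num\'er. \textbf{8}, 129--151 (1974)
\bibitem{davis} Davis, C.: The shell of a Hilbert-space operator. Acta Sci. Math. (Szeged) \textbf{29}, 69--86 (1968)
\bibitem{fradkov} Fradkov, A.L., Yakubovich, V.A.: The S-procedure and duality relations in nonconvex problems of quadratic programming. Vestnik Leningrad Univ. Math. \textbf{6}, 101--109 (1979)
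\bibitem{gould} Gould, N.I.M., Simoncini, V.: Spectral analysis of saddle point matrices with indefinite leading blocks. SIAM J. Matrix Anal. Appl. \textbf{31}, 1152--1171 (2009)
\bibitem{greenbaum} Greenbaum, A.: Iterative Methods for Solving Linear Systems. SIAM, Philadelphia (1997)
\bibitem{heinzelreiter} Heinzelreiter, B., Pearson, J.W.: Diagonalization-based parallel-in-time preconditioners for instationary fluid flow control problems. arXiv:2405.18964 (2024)
\bibitem{hong} Hong, Q., Kraus, J., Lymbery, M., Philo, F.: A new practical framework for the stability analysis of perturbed saddle-point problems and applications. arXiv:2103.09357 (2021)
\bibitem{ksz} Krendl, W., Simoncini, V., Zulehner, W.: Stability estimates and structural spectral properties of saddle point problems. Numer. Math. \textbf{124}, 183--213 (2013); arXiv:1202.3330
\bibitem{murphy} Murphy, M.F., Golub, G.H., Wathen, A.J.: A note on preconditioning for indefinite linear systems. SIAM J. Sci. Comput. \textbf{21}, 1969--1972 (2000)
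\bibitem{rusten} Rusten, T., Winther, R.: A preconditioned iterative method for saddlepoint problems. SIAM J. Matrix Anal. Appl. \textbf{13}, 887--904 (1992)
\bibitem{xu} Xu, J., Zikatanov, L.: Some observations on Babu\v{s}ka and Brezzi theories. Numer. Math. \textbf{94}, 195--202 (2003)
\bibitem{zhang} Zhang, D., Yang, X., Ringh, A., Qiu, L.: The phantom of Davis-Wielandt shell: a unified perspective for graphical stability analysis of MIMO LTI systems. arXiv:2507.19918 (2025)
\bibitem{zulehner} Zulehner, W.: Nonstandard norms and robust estimates for saddle point problems. SIAM J. Matrix Anal. Appl. \textbf{32}, 536--560 (2011)
\end{thebibliography}

\end{document}
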